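# Optimal Rényi Privacy Budgets for Heat Diffusion under a Ricci Lower Bound: The Exact Floor and Sharp Long-Time Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the smallest Rényi privacy budget that the Brownian motion mechanism satisfies on all $m$-dimensional manifolds with $\operatorname{Ric}\ge -K$. Chang, Jiang, Mostajeran and Hu bounded it by $K\alpha\Delta^2/(2(1-e^{-2Kt}))$. For $K>0$ we compute the exact privacy floor, which is strictly below $K\alpha\Delta^2/2$ and is bounded in $\alpha$. The excess over the floor has order $\alpha\Delta^2/t$ for all parameter values, and we find its exact coefficient as $t\to\infty$. Hyperbolic space attains both terms. For $K<0$ and large $t$, the sphere is the least private manifold, at all Rényi orders simultaneously, up to an exponentially small change of time. This gives the optimal rate and constant for both Rényi and pure differential privacy.

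## 1 Introduction

Directions, shapes and covariance matrices take values in curved spaces, and so do the statistics computed from them. When such data describe individuals, a statistic must be randomized before release. An intrinsic way to do so is to start a Brownian motion at the statistic and publish its position at time $t$. This is the Brownian motion (BM) mechanism of Chang, Jiang, Mostajeran and Hu (2026).

### 1.1 Motivation

The main theorem of Chang et al. (2026) states that if $\operatorname{Ric}\ge-K$ and the statistic has sensitivity $\Delta$, then the BM mechanism satisfies $(\alpha,\varepsilon)$-Rényi differential privacy (RDP) with
$$\varepsilon=\frac{K\alpha\Delta^2}{2(1-e^{-2Kt})}.\tag{1}$$
This is the dual form of the Harnack inequality of Wang (1997); see also Altschuler and Chewi (2023). The reverse isoperimetric inequality gives the stronger Gaussian comparison of Bakry, Gentil and Ledoux (2012, Corollary 2.2), which yields the same Rényi budget. These results are dimension-free. The bound (1) is attained when $K=0$, but for $K\ne0$ it need not be attained in a fixed dimension.

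Several results do use the dimension. Arnaudon, Thalmaier and Wang (2006) and Wang (2010) prove dimension-dependent Harnack and transport inequalities, and the latter obtains contraction at the Lichnerowicz rate. Kuwada and Sturm (2012) compare the total variation distance between heat kernels sharply with that on a space form. For elliptic equations, sharp comparisons with one-dimensional models are due to Kröger (1992), Bakry and Qian (2000) and Andrews and Xiong (2018). They are the stationary antecedents of our formula for the floor. A Rényi budget, however, depends on the whole law of the likelihood ratio at a finite time, including its tails. To our knowledge, its optimal long-time behavior has not been determined for any $K\neq0$.

### 1.2 Our contribution

Let $\varepsilon^*$ be the best budget that can replace (1) in dimension $m\ge2$.

For $K>0$ we prove, with explicit $F$ and $G$, that
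$$F+\frac{\alpha\Delta^2}{8mt}\le\varepsilon^*\le F+C_m\frac{\alpha\Delta^2}{t}\quad(t>0),\qquad \varepsilon^*=F+\frac{\alpha G}{4t}+o(1/t)\quad(t\to\infty).$$
The floor satisfies
$$F\le\min\Big\{\frac{m-1}{m}\cdot\frac{K\alpha\Delta^2}{2},\ \sqrt{(m-1)K}\,\Delta\Big\}.$$
Thus the mechanism eventually passes below the limit $K\alpha\Delta^2/2$ of (1) on every admissible manifold. The ratio between that limit and the true floor is unbounded in $\alpha$ and in $\Delta$.

For $K<0$ we compare the entire privacy profile with that of the sphere. The optimal budget decays like $e^{-2m|K|t/(m-1)}$, whereas (1) decays like $e^{-2|K|t}$, and we identify the leading constant.

The proofs use a derivative formula in the manner of Bismut (1984) and Driver and Thalmaier (2001), obtained here by rolling the manifold on a space form. We connect it to the heat kernel through the wave equation, as in Cheeger, Gromov and Taylor (1982). The coefficient $G$ requires a further step: a version, in the time variable, of the shifted composition idea of Altschuler and Chewi (2023).

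### 1.3 Organization

Section 2 fixes notation and lists the standard facts we use. Section 3 states the two main theorems. Section 4 applies them to calibration, and Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Background and Notations

Throughout, $\mathcal M$ is a complete connected Riemannian manifold without boundary, of dimension $m\ge2$. Put
$$n=m-1,\qquad\rho=n/2.$$
We write $L$ for the Laplace–Beltrami operator and reserve $\Delta$ for the sensitivity. The semigroup $P_t=e^{tL}$ has kernel $p_t$ and Brownian motion $X_t$. The law of $X_t$ started at $x$ is $P_t^x$. The $N(0,2t)$ density on $\mathbb R$ is $g_t$. Positive constants $c,C$ depend only on $m$ and may change from line to line.

### 2.2 Heat Diffusion under a Ricci Lower Bound

If $\operatorname{Ric}\ge-n$, the following facts are standard.

- **(H1)** Brownian motion does not explode, and $|\nabla P_th|\le e^{nt}P_t|\nabla h|$.
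- **(H2)** $p_1(x,z)\le Cp_2(x',z)$ whenever $d(x,x')\le\pi$ (Li and Yau, 1986). Integrating in $x'$ gives $p_1(x,z)\le C/\operatorname{vol}B(x,\pi)$.
- **(H3)** $\operatorname{vol}B(x,r)\le Ce^{nr}\operatorname{vol}B(x,\pi)$, by Bishop–Gromov comparison. Also $\mathbb E\,d(x,X_t)\le nt+\sqrt{2mt}$, by the comparison $Ld^2\le2m+2nd$ and the radial Itô formula (Hsu, 2002).
- **(H4)** The entropy $S(t)=-\int p_t\log p_t$ of $p_t(x,\cdot)$ satisfies $S(t)-S(1)=\int_1^t\!\int|\nabla p_\sigma|^2/p_\sigma\,d\mathrm{vol}\,d\sigma$ (see Erbar, 2010).

If $\operatorname{Ric}\ge n$, then $\operatorname{diam}\mathcal M\le\pi$ (Bonnet–Myers), and the nonzero eigenvalues of $-L$ are at least $m$ (Lichnerowicz).

### 2.3 Privacy Profiles and Convex Order

For equivalent probability measures $P,Q$ with $R=dP/dQ$, set
$$D_\alpha(P\|Q)=\frac{\log\mathbb E_QR^\alpha}{\alpha-1},\qquad H_\lambda(P\|Q)=\mathbb E_Q(R-\lambda)_+=\sup_{0\le h\le1}(Ph-\lambda Qh),$$
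and $D_\infty=\log\operatorname{ess\,sup}R$. Write $\bar H_\lambda=H_\lambda-(1-\lambda)_+$. For $\lambda<1$ we have $\bar H_\lambda(P\|Q)=\lambda H_{1/\lambda}(Q\|P)$. Taylor's formula gives, for convex $\psi\in C^2(0,\infty)$,
$$\mathbb E_Q\psi(R)=\psi(1)+\int_0^\infty\psi''(\lambda)\bar H_\lambda(P\|Q)\,d\lambda.\tag{2}$$
None of these quantities increases when one Markov kernel is applied to both measures (data processing). We write $Z\le_{cx}Z'$ if $\mathbb E\psi(Z)\le\mathbb E\psi(Z')$ for all convex $\psi$.

## 3 Main Results

### 3.1 The Optimal Rényi Budget

A mechanism is $(\alpha,\varepsilon)$-RDP if its output laws on adjacent datasets have $D_\alpha\le\varepsilon$ (Mironov, 2017). The case $\alpha=\infty$ is pure differential privacy. The best possible replacement for (1) is therefore
$$\varepsilon_K^*(\alpha,\Delta,t)=\sup\big\{D_\alpha(P_t^y\|P_t^x):\ \dim\mathcal M=m,\ \operatorname{Ric}\ge-K,\ d(x,y)\le\Delta\big\}.$$
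Multiplying distances by $\kappa$ turns $(K,\Delta,t)$ into $(K/\kappa^2,\kappa\Delta,\kappa^2t)$ and preserves $\alpha\Delta^2/t$. Taking $\kappa=\sqrt{|K|/n}$ reduces every $K\ne0$ to $K=\pm n$.

### 3.2 Negative Lower Bound: The Exact Privacy Floor

Let $\theta$ be one coordinate of a uniform point of $\mathbb S^{m-1}$. Define
$$b=\log(\cosh\Delta+\theta\sinh\Delta),$$
$$F_\alpha(\Delta)=\frac{\log\mathbb E\,e^{n(\alpha-1)b}}{\alpha-1},\qquad G_\alpha(\Delta)=\frac{\mathbb E[b^2e^{n(\alpha-1)b}]}{\mathbb E\,e^{n(\alpha-1)b}}.$$
The number $F_\alpha(\Delta)$ is the Rényi divergence between the harmonic measures of two points at distance $\Delta$ in hyperbolic space $\mathbb H^m$.

**Theorem 1.** *Let $K=n$, $1<\alpha<\infty$ and $\Delta>0$.*

*(i) For every $t>0$, with $C$ depending only on $m$,*
$$F_\alpha(\Delta)+\frac{\alpha\Delta^2}{8mt}\le\varepsilon_K^*(\alpha,\Delta,t)\le F_\alpha(\Delta)+C\,\frac{\alpha\Delta^2}{t}.$$

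*(ii) As $t\to\infty$ with $\alpha$ and $\Delta$ fixed,*
$$\varepsilon_K^*(\alpha,\Delta,t)=F_\alpha(\Delta)+\frac{\alpha G_\alpha(\Delta)}{4t}+o(1/t).$$
*Two points at distance $\Delta$ in $\mathbb H^m$ have the same expansion.*

*(iii) $F_\alpha(\Delta)\le\min\{\alpha n^2\Delta^2/(2m),\ n\Delta\}$.*

For example, when $m=\alpha=2$ the floor is $\log\cosh\Delta$, while (1) tends to $\Delta^2$. When $m=3$,
$$F_\alpha(\Delta)=\frac1{\alpha-1}\log\frac{\sinh((2\alpha-1)\Delta)}{(2\alpha-1)\sinh\Delta},$$
while (1) tends to $\alpha\Delta^2$.

### 3.3 Positive Lower Bound: Comparison with the Sphere

Let $\bar P_t$ be the heat semigroup of the unit sphere $\mathbb S^m$. Fix $\bar x,\bar y\in\mathbb S^m$ at distance $\Delta$, and write $\varepsilon_{\mathbb S}(\alpha,\Delta,t)=D_\alpha(\bar P_t^{\bar y}\|\bar P_t^{\bar x})$.

**Theorem 2.** *Let $K=-n$ and $0<\Delta\le\pi$. There are $t_0$ and $C$, depending only on $m$, such that the following hold for $t\ge t_0$ and $t'=t-Ce^{-mt}$.*

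*(i) If $\operatorname{Ric}\ge n$ and $d(x,y)\le\Delta$, then $H_\lambda(P_t^y\|P_t^x)\le H_\lambda(\bar P_{t'}^{\bar y}\|\bar P_{t'}^{\bar x})$ for all $\lambda>0$. Consequently,*
$$\varepsilon_{\mathbb S}(\alpha,\Delta,t)\le\varepsilon_K^*(\alpha,\Delta,t)\le\varepsilon_{\mathbb S}(\alpha,\Delta,t')\qquad\text{for all }\alpha\in(1,\infty].$$

*(ii) For fixed $\alpha\in(1,\infty)$, uniformly in $\Delta$,*
$$\varepsilon_K^*(\alpha,\Delta,t)=2\alpha(m+1)\sin^2(\Delta/2)\,e^{-2mt}\,\big(1+O(e^{-mt})\big),$$
$$\varepsilon_K^*(\infty,\Delta,t)=2(m+1)\sin(\Delta/2)\,e^{-mt}\,\big(1+O(e^{-mt})\big).$$

In this normalization (1) has order $\alpha\Delta^2e^{-2(m-1)t}$. It therefore exceeds the optimal budget by a factor of order $e^{2t}$.

## 4 Application to Calibration and Fréchet Means

Theorem 1 determines which budgets can be certified from the curvature bound and the dimension.

**Corollary 3.** *Consider all $m$-manifolds with $\operatorname{Ric}\ge-n$ and all summaries of sensitivity $\Delta$. Some diffusion time makes the BM mechanism $(\alpha,\varepsilon)$-RDP throughout this class if and only if $\varepsilon>F_\alpha(\Delta)$. In that case*
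$$t\ge\frac{\alpha\Delta^2}{8m(\varepsilon-F_\alpha(\Delta))}\ \text{ is necessary, and }\ t\ge\frac{C\alpha\Delta^2}{\varepsilon-F_\alpha(\Delta)}\ \text{ is sufficient.}$$

*Proof.* Solve the two inequalities of Theorem 1(i) for $t$. ∎

On a Hadamard manifold, the Fréchet mean of $N$ points in a ball of radius $r$ has sensitivity at most $2r/N$ (Reimherr, Bharath and Soto, 2021). If $\operatorname{Ric}\ge-n$, the BM mechanism can therefore release it with $(\alpha,\varepsilon)$-RDP as soon as $N>2nr/\varepsilon$. This holds at any prescribed finite order $\alpha$ and needs no public anchor point. Certification through (1) requires $N>r\sqrt{2n\alpha/\varepsilon}$, which diverges with $\alpha$.

## 5 Discussions and Future Works

We have not optimized the constants $C$ and $t_0$. For short times (1) can be smaller than our upper bound, and one should use the minimum of the two. We also do not determine $\varepsilon_K^*$ exactly at a fixed time. It remains open whether the space form is exactly extremal, that is, whether the time change in Theorem 2 can be removed and whether $\mathbb H^m$ is extremal beyond order $1/t$.

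## Appendix A Supplemental material

### A.1 A derivative formula from rolling

Let $k\in\{-1,1\}$ and $\operatorname{Ric}\ge kn$. Take $h\in C_c^\infty(\mathcal M)$ if $k=-1$, and take $h$ to be a finite sum of eigenfunctions if $k=1$. Let $w(r)$ solve
$$w''=(\rho^2-kL)w,\qquad w(0)=0,\qquad w'(0)=h.$$
For $k=-1$ this is a wave equation, so $w(r)\in C_c^\infty$ by finite propagation speed. Define
$$\mathcal A_sh=e^{-ks}P_s(w'-k\rho w)(2s),\qquad\mathcal B_sh=e^{-ks}P_sw(2s).$$
Let $(Y^0_s,Y_s)\in\mathbb R\times\mathbb R^m$ be Brownian motion started at $(1,0)$ on the sphere or hyperboloid $(Y^0)^2+k|Y|^2=1$.

**Lemma A.1.** *Let $x\in\mathcal M$, $s>0$, $a\in\mathbb R$ and $v\in T_x\mathcal M\cong\mathbb R^m$. There is a random variable $\zeta\le_{cx}aY_s^0+\langle v,Y_s\rangle$ such that*
$$a\,\mathcal A_sh(x)+\langle v,\nabla\mathcal B_sh(x)\rangle=\mathbb E_x[\zeta\,h(X_s)].$$

*Proof.* Put $A=\mathcal A_sh$ and $B=\nabla\mathcal B_sh$. Differentiation gives
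$$\partial_sA=LA-kmA-2k\operatorname{div}B,\qquad\partial_s\mathcal B_sh=(L+k(n-1))\mathcal B_sh+2A.$$
Let $\square$ be the connection Laplacian and $\mathcal R=\operatorname{Ric}-kn\ge0$. By the Weitzenböck formula,
$$\partial_sB=\square B-(k+\mathcal R)B+2\nabla A.$$
Work in a parallel frame along $X$, whose anti-development is $\sqrt2\,W$ with $W$ standard. Starting from $(a,v)$, solve
$$da_\sigma=\sqrt2\langle v_\sigma,dW\rangle-km\,a_\sigma\,d\sigma,\qquad dv_\sigma=-\sqrt2\,k\,a_\sigma\,dW-(k+\mathcal R)v_\sigma\,d\sigma.\tag{3}$$
Since $\mathcal R\ge0$, the usual Gronwall estimate gives $\mathbb E\sup_{\sigma\le s}(a_\sigma^2+|v_\sigma|^2)<\infty$.

Evaluate $A$ and $B$ at $(s-\sigma,X_\sigma)$. The drift of $a_\sigma A+\langle v_\sigma,B\rangle$ is the sum of
$$a_\sigma(kmA+2k\operatorname{div}B)-km\,a_\sigma A+2\langle v_\sigma,\nabla A\rangle$$
and
$$\langle v_\sigma,(k+\mathcal R)B-2\nabla A\rangle-\langle(k+\mathcal R)v_\sigma,B\rangle-2k\,a_\sigma\operatorname{div}B,$$
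which is zero. Both $A$ and $B$ are bounded by (H1), so the process is a martingale. At $\sigma=s$ we have $A=h$ and $B=0$. This proves the identity with $\zeta=a_s$.

When $\mathcal R=0$, the Stratonovich form of (3) is $da=\sqrt2\langle v,\circ\,dW\rangle$, $dv=-\sqrt2\,ka\circ dW$. The rows of its fundamental matrix are the position and frame of horizontal Brownian motion on the space form (Hsu, 2002). In that case $a_\sigma$ has the law of $aY^0_\sigma+\langle v,Y_\sigma\rangle$.

Let $\psi$ be smooth and convex with $\psi''$ compactly supported. Then
$$\Phi(\sigma,a,v)=\mathbb E\psi(aY^0_\sigma+\langle v,Y_\sigma\rangle)$$
solves the backward equation of (3) with $\mathcal R=0$. It is convex and rotation invariant in $v$, so $\nabla_v\Phi$ is a nonnegative multiple of $v$. For general $\mathcal R$, the drift of $\Phi(s-\sigma,a_\sigma,v_\sigma)$ is therefore $-\langle\nabla_v\Phi,\mathcal Rv_\sigma\rangle\le0$. As $\Phi$ has linear growth, $\mathbb E\psi(a_s)\le\Phi(s,a,v)$. Such functions $\psi$ determine the convex order. ∎

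### A.2 Comparison of privacy profiles when $\operatorname{Ric}\ge-n$

In Sections A.2–A.5 we take $k=-1$. Fix $h\in C_c^\infty$ with $0\le h\le1$, and set $V(s,r)=e^{\rho r}P_sw(r)$. At each point of $\mathcal M$,
$$V_s=V_{rr}-nV_r,\qquad V(s,0)=0,\qquad V_r(s,0)=P_sh.\tag{4}$$

**Lemma A.2.** *For $0\le r\le2s$, all $a\in\mathbb R$ and all tangent vectors $v$,*
$$aV_r+\langle v,\nabla V\rangle\le e^{nr}\,\mathbb E(a+|v|\theta)_+.\tag{5}$$

*Proof.* Fix the point, $a$ and $v$. Both sides solve the differential equation in (4). By the maximum principle, it suffices to check (5) on $r=0$ and on $r=2s$.

On $r=0$ the left side is $aP_sh\le a_+\le\mathbb E(a+|v|\theta)_+$.

On $r=2s$ it equals $e^{(n-1)s}(a\mathcal A_sh+\langle v,\nabla\mathcal B_sh\rangle)$. The direction of $Y_s$ is uniform and independent of $Y_s^0$. Moreover $|Y_s|\le Y_s^0$ and $\mathbb EY_s^0=e^{ms}$. Lemma A.1 thus bounds the left side by
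$$e^{(n-1)s}\,\mathbb E\zeta_+\le e^{(n-1+m)s}\,\mathbb E(a+|v|\theta)_+,$$
and $n-1+m=2n$. ∎

In particular, $0\le V_r\le e^{nr}$ and $|\nabla V|\le e^{nr}\mathbb E\theta_+$ in this region. For fixed $s$, define a function on $[-\infty,\infty)\times\mathcal M$ by
$$U(r)=\begin{cases}0,&r\le0,\\ V(s,r),&0\le r\le2s,\\ V(s,2s)+(e^{nr}-e^{2ns})/(2n),&r\ge2s.\end{cases}$$
It satisfies (5) for all $r\notin\{0,2s\}$. For $r>2s$ this follows from
$$a/2+|v|\,\mathbb E\theta_+=\mathbb E[(a+|v|\theta)1_{\theta>0}]\le\mathbb E(a+|v|\theta)_+.$$
Also $0\le U\le e^{nr}/n$ and $|\nabla U|\le e^{nr}$.

**Lemma A.3.** *If $d(x,y)\le\Delta$, then for all $r,r'$,*
$$U(r,y)-U(r',x)\le\frac1n\,\mathbb E\big(e^{nr}-e^{n(r'-b)}\big)_+.\tag{6}$$

*Proof.* Put $b_\xi(\theta)=\log(\cosh\xi+\theta\sinh\xi)$ and $\dot b_\xi=\partial_\xi b_\xi$. Then
$$1-\dot b_\xi^2=(1-\theta^2)e^{-2b_\xi},\qquad\partial_\theta\dot b_\xi=e^{-2b_\xi}.$$
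The density of $\theta$ is proportional to $(1-\theta^2)^{n/2-1}$. Hence, under the weight $e^{-nb_\xi}$, the variable $\dot b_\xi(\theta)$ has the original law of $\theta$. In particular $\mathbb Ee^{-nb}=1$.

Suppose first that $|r'-r|\le\Delta$. Choose $\theta_0\in[-1,1]$ with $r'=r+b_\Delta(\theta_0)$, and let $\beta(\xi)=b_\xi(\theta_0)$. Join $y$ to $x$ by a curve $(x_\xi)_{0\le\xi\le\Delta}$ of speed at most one. The function $\beta$ takes each value at most twice. So, except at finitely many $\xi$, (5) and the change of variable above give
$$
\begin{aligned}
-\frac d{d\xi}U(r+\beta,x_\xi)&\le e^{n(r+\beta)}\,\mathbb E(\theta-\dot\beta)_+\\
&=e^{nr}\,\mathbb E\big[e^{n(\beta-b_\xi)}(\dot b_\xi-\dot\beta)1_{\theta>\theta_0}\big]\\
&=\frac{e^{nr}}n\frac d{d\xi}\mathbb E\big[(1-e^{n(\beta-b_\xi)})1_{\theta>\theta_0}\big].
\end{aligned}
$$
Integration proves (6).

The case $r'>r+\Delta$ follows from the case $r'=r+\Delta$ and $U_r\ge0$. For $r'\le r-\Delta$ the right side of (6) equals $(e^{nr}-e^{nr'})/n$. That case follows from $r'=r-\Delta$ and $U_r\le e^{nr}$. ∎

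Next we recover the heat semigroup from $U$. Let $\ell(z)=z$ for $z\ge\frac12$ and $\ell(z)=\frac12e^{2z-1}$ for $z\le\frac12$. Then $\log\ell$ is $C^{1,1}$, with $0\le(\log\ell)'\le2$ and $(\log\ell)''\ge-4$. For $\tau\ge1$ define
$$\gamma_\tau(r)=Z_\tau^{-1}\,\ell\Big(\frac r{n\tau}\Big)g_\tau(r-n\tau),\qquad q_\tau(r)=ne^{-nr}\gamma_\tau(r),\qquad T_\tau(r)=\int_r^\infty q_\tau,$$
where $Z_\tau$ makes $\gamma_\tau$ a probability density on $\mathbb R$. Gaussian tail bounds give $Z_\tau=1+O(e^{-c\tau})$ and
$$\int_{\mathbb R}\Big|\gamma_\tau(r)-\frac{r_+}{n\tau}g_\tau(r-n\tau)\Big|\,dr\le Ce^{-c\tau}.\tag{7}$$

**Lemma A.4.** *If $1\le\tau\le2s/(m+1)$, then $P_{s+\tau}h-\int q_\tau(r)U(r)\,dr$ and its gradient are bounded in norm by $Ce^{-c\tau}$.*

*Proof.* Let $\tilde V$ solve the equation in (4) on $r\ge0$, with zero boundary value and with data $U$ at time $s$:
$$\tilde V(s+\tau,r)=e^{\rho r-\rho^2\tau}\int_0^\infty[g_\tau(z-r)-g_\tau(z+r)]\,e^{-\rho z}U(z)\,dz.$$
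Then $|\tilde V|\le e^{nr}$, and
$$\tilde V_r(s+\tau,0)=\int_0^\infty\frac z\tau\,g_\tau(z-n\tau)\,e^{-nz}U(z)\,dz.$$
Consider the region $\sigma\ge s$, $0\le r\le2\sigma$. The difference $(V-\tilde V)(\sigma,r)$ vanishes on $\sigma=s$ and on $r=0$. Its modulus is at most $2e^{nr}$ on $r=2\sigma$. The nonnegative function
$$4e^{-(m+2)s}e^{m\sigma}(e^{mr}-e^{-r})$$
solves the same equation and is at least $2e^{nr}$ on $r=2\sigma$. It therefore dominates $|V-\tilde V|$ in the region. Dividing by $r$ and letting $r\downarrow0$ yields
$$|P_{s+\tau}h-\tilde V_r(s+\tau,0)|\le4(m+1)e^{m\tau-2s}\le4(m+1)e^{-\tau}.$$
Now apply (7). For the gradient, repeat the argument with $\langle v,\nabla V\rangle$, $|v|=1$. ∎

Define two probability measures for the pair $(\theta,r)$:
$$\mathbf P_\tau=\gamma_\tau(r)\,\mathbb P(d\theta)\,dr,\qquad\mathbf Q_\tau=e^{-nb}\gamma_\tau(r+b)\,\mathbb P(d\theta)\,dr.$$

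**Proposition A.5.** *Let $\Delta\ge0$, $d(x,y)\le\Delta$ and $1\le\tau,\tau'\le2s/(m+1)$. For every $\lambda>0$,*
$$H_\lambda(P_{s+\tau}^y\|P_{s+\tau'}^x)\le H_\lambda(\mathbf P_\tau\|\mathbf Q_{\tau'})+C(1+\lambda)e^{-c\min(\tau,\tau')}.$$
*If $\tau=\tau'$, the factor $1+\lambda$ may be replaced by $\Delta+|\lambda-1|$.*

*Proof.* Let $r_\tau(z)=\sup\{r:T_\tau(r)>z\}$, with $\sup\emptyset=-\infty$. A change of variable gives
$$\int q_\tau U(\cdot,y)-\lambda\int q_{\tau'}U(\cdot,x)=\int_0^\infty\big[U(r_\tau(z),y)-U(r_{\tau'}(z/\lambda),x)\big]\,dz.$$
The right side of (6) equals $\mathbb E\int1\{r'-b<\varrho<r\}e^{n\varrho}d\varrho$. By Fubini's theorem, the last display is at most
$$\mathbb E\int_{\mathbb R}\big(T_\tau(\varrho)-\lambda T_{\tau'}(\varrho+b)\big)_+e^{n\varrho}\,d\varrho.$$
Subtract from $r$ an independent exponential variable of rate $n$. This sends $\mathbf P_\tau$ and $\mathbf Q_{\tau'}$ to the measures with densities $e^{n\varrho}T_\tau(\varrho)$ and $e^{n\varrho}T_{\tau'}(\varrho+b)$. By data processing, the integral is at most $H_\lambda(\mathbf P_\tau\|\mathbf Q_{\tau'})$.

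Apply Lemma A.4 and take the supremum over $h$. When $\tau=\tau'$, the same error function $E$ occurs at both points, and
$$|E(y)-\lambda E(x)|\le\Delta\|\nabla E\|_\infty+|\lambda-1|\,\|E\|_\infty.\qquad∎$$

**Lemma A.6.** *If $t\ge m+2$, $d(x,y)\le\Delta$ and $|a|\ge8n$, then*
$$\bar H_{e^{a\Delta}}(P_t^y\|P_t^x)\le C\Delta\,e^{a_+\Delta-ca^2t}.$$

*Proof.* Take $\tau=t/(m+2)$ and $s=t-\tau$. For $r\le3n\tau$ we have $(\log q_\tau)'\ge-2n$. Integrating $q_\tau$ over $[r,r+1/n]$ shows that $q_\tau(r)\le8nT_\tau(r)$ for $r\le2n\tau$. Put $\bar u=\int q_\tau U\,dr=\int T_\tau U_r\,dr$. By (5),
$$|\nabla\bar u|-8n\bar u\le\int e^{nr}(q_\tau-8nT_\tau)_+\,dr\le n\int_{2n\tau}^\infty\gamma_\tau\le Ce^{-ct}.$$
Lemma A.4 then gives $|\nabla P_th|\le8nP_th+Ce^{-ct}$.

For $a\ge8n$, multiply distances by $a/(8n)\ge1$. This preserves $\operatorname{Ric}\ge-n$, and the estimate for the rescaled metric reads
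$$|\nabla P_th|\le aP_th+Ca\,e^{-ca^2t}.$$
The factor $a$ in the last term can be absorbed by changing the constants. Integrating the derivative of $e^{a\xi}P_th(x_\xi)$ along the curve from $y$ to $x$ gives
$$P_th(y)-e^{a\Delta}P_th(x)\le C\Delta\,e^{a\Delta-ca^2t}.$$
For $a\le-8n$, use $\bar H_\lambda(P\|Q)=\lambda H_{1/\lambda}(Q\|P)$. ∎

### A.3 Hyperbolic space: the lower bounds and Theorem 1(iii)

Take $x,y\in\mathbb H^m$ at distance $\Delta$. For a unit vector $\omega\in T_y\mathbb H^m$, consider the Busemann function
$$\beta_\omega(z)=-\log\big(\cosh d(y,z)-\cos\angle_y(\omega,z)\,\sinh d(y,z)\big).$$
It satisfies $|\nabla\beta_\omega|=1$ and $L\beta_\omega=-n$. The Poisson kernel $e^{n\beta_\omega(z)}$ is a probability density in $\omega$ with respect to the uniform law.

Given the output $z$ of the mechanism, sample $\omega$ from this density and report $(\omega,\varrho)$ with $\varrho=\beta_\omega(z)$. For fixed $\omega$, the process $\beta_\omega(X_t)$ is a Brownian motion with drift $-n$ and variance $2t$. From a starting point $o$, the report therefore has density
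$$e^{n\varrho}g_t(\varrho-\beta_\omega(o)+nt)=e^{n\beta_\omega(o)}g_t(\varrho-\beta_\omega(o)-nt).$$
Here $\beta_\omega(y)=0$, and $\beta_\omega(x)$ has the law of $-b$ for uniform $\omega$. Data processing, a Gaussian integral and Jensen's inequality give
$$D_\alpha(P_t^y\|P_t^x)\ge\frac1{\alpha-1}\log\mathbb E\exp\Big(n(\alpha-1)b+\frac{\alpha(\alpha-1)b^2}{4t}\Big)\ge F_\alpha(\Delta)+\frac{\alpha G_\alpha(\Delta)}{4t}.\tag{8}$$
Concavity of the logarithm gives $b\ge\theta\Delta$. Since $\theta_+^2$ and $e^{n(\alpha-1)b}$ both increase with $\theta$,
$$G_\alpha(\Delta)\ge\Delta^2\,\mathbb E\theta_+^2=\frac{\Delta^2}{2m}.$$
This proves the lower bounds in (i) and (ii).

For (iii), $b\le\Delta$ gives $F_\alpha\le n\Delta$. Next, $M(\Delta)=\mathbb Ee^{n(\alpha-1)b}$ is an average of the functions $e^{-n(\alpha-1)\beta_\omega}$, evaluated at distance $\Delta$ from $y$. These are eigenfunctions of $L$ with eigenvalue $\Lambda=n^2\alpha(\alpha-1)$. Thus
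$$M''+n\coth(\Delta)M'=\Lambda M,\qquad M(0)=1,\qquad M'(0)=0.$$
It follows that $z=M'/M$ is nonnegative and satisfies $z'+nz/\Delta\le\Lambda$. Hence $z\le\Lambda\Delta/m$ and $\log M\le\Lambda\Delta^2/(2m)$. ∎

### A.4 The upper bound in Theorem 1(i)

First assume $t\ge m+2$ and $\alpha\Delta\le c_0t$, where $c_0=c_0(m)$ is small. Put $\tau=t/(m+2)$. Since $(\log\gamma_\tau)''\ge-5/\tau$,
$$\gamma_\tau(r)^\alpha\gamma_\tau(r+b)^{1-\alpha}\le\gamma_\tau(r-(\alpha-1)b)\,\exp\frac{5\alpha(\alpha-1)b^2}{2\tau}.$$
As $|b|\le\Delta$, integration gives
$$D_\alpha(\mathbf P_\tau\|\mathbf Q_\tau)\le F_\alpha(\Delta)+\frac{5\alpha\Delta^2}{2\tau}.\tag{9}$$
For $R=dP_t^y/dP_t^x$, formula (2) reads
$$\mathbb ER^\alpha=1+\alpha(\alpha-1)\Delta\int_{\mathbb R}e^{(\alpha-1)a\Delta}\,\bar H_{e^{a\Delta}}\,da.$$
Use Proposition A.5 with $\tau'=\tau$ for $|a|\le8n$, and Lemma A.6 elsewhere. We obtain
$$\mathbb ER^\alpha\le e^{(\alpha-1)D_\alpha(\mathbf P_\tau\|\mathbf Q_\tau)}+C\alpha(\alpha-1)\Delta^2\Big(e^{8n\alpha\Delta-ct}+\int_{8n}^\infty e^{a\alpha\Delta-ca^2t}\,da\Big).$$
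For small $c_0$, the bracket is at most $C/t$. The first term on the right is at least one. Taking logarithms and using (9) proves the bound.

If $t\ge m+2$ and $\kappa:=\alpha\Delta/(c_0t)>1$, multiply distances by $\kappa$. The case just proved applies to $(\kappa\Delta,\kappa^2t)$ and gives
$$D_\alpha\le n\kappa\Delta+C\frac{\alpha\Delta^2}t=\Big(\frac n{c_0}+C\Big)\frac{\alpha\Delta^2}t.$$

If $t<m+2$, then (1) is at most $(1+2nt)\alpha\Delta^2/(4t)\le C\alpha\Delta^2/t$. ∎

### A.5 The upper bound in Theorem 1(ii)

In this section, error terms may depend on fixed parameters such as $\alpha$ and $\Delta$. They are uniform in the manifold and in the points.

We first bound the cost of a shift in time. The comparison of entropy with drift and volume growth used here is classical; see Kaimanovich (1986).

**Lemma A.7.** *For fixed $u\in\mathbb R$, as $t\to\infty$,*
$$\int\Big(\sqrt{p_t(x,\cdot)}-\sqrt{p_{t-u}(x,\cdot)}\Big)^2d\mathrm{vol}\le\frac{(n^2+o(1))u^2}{8t}.$$

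*Proof.* By (H2), $S(1)\ge\log\operatorname{vol}B(x,\pi)-C$. With $a=n+t^{-1/2}$, Gibbs' inequality and (H3) give
$$S(t)\le a\,\mathbb E\,d(x,X_t)+\log\int e^{-a\,d(x,\cdot)}\le n^2t+C\sqrt t+\log\operatorname{vol}B(x,\pi).$$
For any $h\in C_c^\infty$ and $1\le\sigma\le t$,
$$\partial_tP_th(x)=-\int\langle\nabla p_\sigma(x,\cdot),\nabla P_{t-\sigma}h\rangle.$$
Average over $\sigma$. The Cauchy–Schwarz inequality, (H4) and the bound $2\int_0^tP_\sigma|\nabla P_{t-\sigma}h|^2d\sigma\le P_th^2$ give
$$(\partial_tP_th(x))^2\le\frac{S(t)-S(1)}{2(t-1)^2}\,P_th^2(x).$$
By duality, $4\|\partial_t\sqrt{p_t}\|_2^2=\int(\partial_tp_t)^2/p_t\le(n^2+o(1))/(2t)$. Integrate $\|\partial_t\sqrt{p_t}\|_2$ between $t-u$ and $t$. ∎

Let $\mathbb E'$ denote expectation with weight $e^{-nb}$. Put $R_\infty=e^{nb}$, which takes values in $I=[e^{-n\Delta},e^{n\Delta}]$.

For fixed $u$, write $d\mathbf P_\tau/d\mathbf Q_{\tau+u}=R_\infty N$. Under $\mathbf Q_{\tau+u}$, the variable
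$$z=\frac{r+b-n(\tau+u)}{\sqrt{2(\tau+u)}}$$
is independent of $\theta$. Its density is at most $C(1+|z|)e^{-z^2/2}$ and converges to the standard normal density. Since $\log\ell$ is Lipschitz, the definition of $\gamma_\tau$ gives
$$\log N=\frac{(b-nu)z}{\sqrt{2\tau}}+O\Big(\frac{1+z^2}\tau\Big).$$
Consequently, uniformly in $\theta$,
$$\mathbb E[N\mid\theta]=1,\qquad\mathbb E[(N-1)^2\mid\theta]=\frac{(b-nu)^2+o(1)}{2\tau},\qquad\mathbb E[(N-1)^4\mid\theta]=O(\tau^{-2}).\tag{10}$$

**Lemma A.8.** *Let $\psi$ be convex, with $\psi''\in C_c^\infty(0,\infty)$ and $\psi''>0$ on $I$. Fix $u\in\mathbb R$ and $0<\delta<1$. If $d(x,y)\le\Delta$ and $R=dP_t^y/dP_t^x$, then*
$$\mathbb E\psi(R)\le\mathbb E'\psi(R_\infty)+\frac1{4t}\mathbb E'\Big[R_\infty^2\psi''(R_\infty)\Big(\frac{n^2u^2}{1-\delta}+\frac{(m+2)(b-nu)^2}\delta\Big)\Big]+o(1/t).$$

*Proof.* Fix $0<\eta<\frac12$ and set $\chi_\eta(a)=\frac12a^2\max_{|z-1|\le\eta}\psi''(az)$. For $a>0$ and any positive random variable $N'$ of mean one, Taylor's formula gives
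$$\mathbb E\psi(aN')\le\psi(a)+\chi_\eta(a)\,\mathbb E[(N'-1)^2;|N'-1|\le\eta]+a\|\psi''\|_1\,\mathbb E[|N'-1|;|N'-1|>\eta].\tag{11}$$

*Step 1: splitting the time.* Let $t_1=\delta t$ and $t_2=(1-\delta)t$. Split the diffusion from $y$ at time $t_1$, and the diffusion from $x$ at time $t_1+u$. Data processing gives $\mathbb E\psi(R)\le\mathbb E\psi(R_1R_2)$, where
$$R_1=\frac{p_{t_1}(y,z)}{p_{t_1+u}(x,z)},\qquad R_2=\frac{p_{t_2}(z,z')}{p_{t_2-u}(z,z')},$$
and $(z,z')$ has the product of the denominators as its density.

*Step 2: the second stage.* Condition on $z$. We have
$$\mathbb E[|R_2-1|;|R_2-1|>\eta]\le2\big(\bar H_{1+\eta/2}+\bar H_{1-\eta/2}\big)(P_{t_2}^z\|P_{t_2-u}^z).$$
This is $O(t^{-2})$, by Proposition A.5 and (10), both with $\Delta=0$ and shift $-u$. On the event $|R_2-1|\le\eta$ we have $(R_2-1)^2\le4(1+\eta)(\sqrt{R_2}-1)^2$. Lemma A.7, (11) and $\mathbb ER_1=1$ therefore give, for large $t$,
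$$\mathbb E\psi(R)\le\mathbb E[\psi(R_1)+\sigma_t\chi_\eta(R_1)]+O(t^{-2}),\qquad\sigma_t=\frac{(1+2\eta)n^2u^2}{2t_2}.$$

*Step 3: restoring convexity.* Choose $\chi\in C_c^\infty(0,\infty)$ with $\chi\ge\chi_\eta$ everywhere and $\chi\le\chi_\eta+\eta$ on $I$. Take a compact interval $I'$ that contains $I$ in its interior and on which $\psi''>0$. Add to $\chi$ a nonnegative smooth convex function that vanishes on $I$ and has compactly supported second derivative. It can be chosen so that the new $\chi$ has $\chi''\ge0$ outside $I'$. Then $\psi_t=\psi+\sigma_t\chi$ is convex for large $t$. Its second derivative is uniformly bounded and supported in a fixed compact set.

*Step 4: the first stage.* Apply (2) and Proposition A.5 with $\tau=t_1/(m+2)$, $s=t_1-\tau$ and $\tau'=\tau+u$. This gives
$$\mathbb E\psi_t(R_1)\le\mathbb E_{\mathbf Q_{\tau+u}}\psi_t(R_\infty N)+o(1/t).$$
Since $\chi$ is Lipschitz, (10) and (11) bound the right side by
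$$\mathbb E'\psi(R_\infty)+\frac{\mathbb E'[\chi_\eta(R_\infty)(b-nu)^2]}{2\tau}+\sigma_t\,\mathbb E'\chi(R_\infty)+o(1/t).$$
As $\eta\downarrow0$, both $\chi_\eta$ and $\chi$ converge uniformly on $I$ to $a^2\psi''(a)/2$. This proves the lemma. ∎

**Completion of the proof.** Choose a convex $\psi$ equal to $a^\alpha$ on $[e^{-8n\Delta},e^{8n\Delta}]$, with $\psi''\in C_c^\infty(0,\infty)$. By (2) and Lemma A.6,
$$\mathbb ER^\alpha\le\mathbb E\psi(R)+o(1/t).$$

We now use a different time shift for each range of the likelihood ratio. Given $\epsilon>0$, choose finitely many numbers $u_j$ and strictly positive smooth functions $\omega_j$ on $(0,\infty)$ such that
$$\sum_j\omega_j=1,\qquad\sum_j\omega_j(e^{n\beta})(\beta-nu_j)^2\le\epsilon^2\quad\text{for }|\beta|\le\Delta.$$
Normalized narrow Gaussian weights in $\beta$, centered on a fine grid $\{nu_j\}$, have these properties. Minkowski's inequality gives $\sum_j\omega_j(e^{n\beta})n^2u_j^2\le(|\beta|+\epsilon)^2$.

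Write $\psi=\sum_j\psi_j$ with $\psi_j''=\omega_j\psi''$. Apply Lemma A.8 to each pair $(\psi_j,u_j)$ and add:
$$\mathbb ER^\alpha\le\mathbb E'R_\infty^\alpha+\frac{\alpha(\alpha-1)}{4t}\,\mathbb E'\Big[R_\infty^\alpha\Big(\frac{(|b|+\epsilon)^2}{1-\delta}+\frac{(m+2)\epsilon^2}\delta\Big)\Big]+o(1/t).$$
Here $\mathbb E'R_\infty^\alpha=e^{(\alpha-1)F_\alpha}$ and $\mathbb E'[R_\infty^\alpha b^2]=G_\alpha e^{(\alpha-1)F_\alpha}$. Take logarithms and the supremum over $\mathcal M,x,y$. Letting $t\to\infty$, then $\epsilon\downarrow0$, then $\delta\downarrow0$, we get
$$\limsup_{t\to\infty}\,t\big(\varepsilon_K^*-F_\alpha(\Delta)\big)\le\frac{\alpha G_\alpha(\Delta)}4.$$
Together with (8), this proves (ii). ∎

### A.6 Proof of Theorem 2

Now $k=1$. Let $\mu$ be the normalized volume, and take all kernels with respect to $\mu$. Put
$$\delta=e^{-mt},\qquad\eta_t=(m+1)e^{-mt}\sin(\Delta/2),\qquad\mathcal N=\sqrt{\rho^2-L}-\rho\ge0.$$
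Let $\Theta$ be one coordinate of a uniform point of $\mathbb S^m$, and set $j(a)=\mathbb E(\Theta-a)_+$.

By (H2) and Bonnet–Myers, $p_1\le C$. The eigenfunction expansion, Cauchy–Schwarz and the Lichnerowicz bound then give
$$|p_s-1|\le Ce^{-ms}\qquad(s\ge1).\tag{12}$$
This holds on $\mathbb S^m$ as well. By the same expansion, the kernel of $\mathcal E_s=e^{-ms}P_se^{-2s\mathcal N}$ is bounded in modulus by $Ce^{-ms}$ for $s\ge1$.

On an eigenfunction of $-L$ with eigenvalue $\lambda$, the operator $\mathcal B_s$ acts as multiplication by
$$\beta_s(\lambda)=e^{-s-s\lambda}\,\frac{\sinh(2s\nu)}\nu,\qquad\nu=\sqrt{\lambda+\rho^2}.$$
Comparing multipliers shows that $\mathcal N\mathcal B_s=\mathcal A_s-\mathcal E_s$.

**Step 1: a positive mixture.** We claim that for each $r\ge0$ there is a positive measure $\pi_{t,r}$ on $[t,\infty)$ such that
$$e^{-t\lambda-r(\nu-\rho)}=\int\beta_s(\lambda)\,\pi_{t,r}(ds)\quad\text{for all }\lambda\ge m,\qquad|\pi_{t,r}|\le\frac{(m+1)e^{-mt-r}}{1-e^{-2(m+1)t}}.\tag{13}$$

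Let $W$ be Brownian motion in $\mathbb R^3$, started at $0$ and generated by the Laplacian. Let $T$ be the first time $\sigma$ at which $|W_\sigma|=2(t+\sigma)$. For $\lambda\ge m$ we have $\nu\ge(m+1)/2>1$. So $T$ becomes almost surely finite after adding a drift of size $2\nu$. The Cameron–Martin formula and rotational symmetry give
$$1=\mathbb E\big[e^{\nu W_T^1-\nu^2T};T<\infty\big]=\mathbb E\Big[e^{-\nu^2T}\,\frac{\sinh(2(t+T)\nu)}{2(t+T)\nu};T<\infty\Big].$$
Multiplying by $e^{-t\lambda}$ gives the representation for $r=0$, with $s=t+T$.

For $r>0$, the function $e^{-r(\nu-\rho)}$ is the Laplace transform in $\lambda$ of an inverse Gaussian law. Mixing $\pi_{t+\sigma,0}$ over that law gives $\pi_{t,r}$. The mass bound follows by taking $\lambda=m$, where $\nu-\rho=1$ and $\beta_s(m)=(1-e^{-2(m+1)s})/(m+1)$.

**Step 2: integration between the two points.** Assume $\Delta<\pi$. Join $x$ to $y$ by a curve $(x_\xi)_{|\xi|\le\Delta/2}$ of speed at most one. Set $r(\xi)=\log(\cos\xi/\cos(\Delta/2))$, which is nonnegative and vanishes at both ends.

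Let $h$ be a finite sum of eigenfunctions with $0\le h\le1$, and differentiate $(e^{-r(\xi)\mathcal N}P_th)(x_\xi)$ in $\xi$. Both $\mathcal N$ and $\nabla$ annihilate constants, so (13) applies and gives
$$P_th(y)-P_th(x)=\int_{-\Delta/2}^{\Delta/2}\frac{d\xi}{\cos\xi}\int\pi_{t,r(\xi)}(ds)\,\Big[\sin\xi\,(\mathcal A_s-\mathcal E_s)h+\cos\xi\,\langle\dot x_\xi,\nabla\mathcal B_sh\rangle\Big](x_\xi).$$
Since $\int e^{-r(\xi)}\sec\xi\,d\xi=2\sin(\Delta/2)$, the integrating measure has mass at most $2\eta_t(1+C\delta)$.

The vector $(\sin\xi,\cos\xi\,\dot x_\xi)$ has norm at most one. In Lemma A.1, use $\zeta h\le ah+(\zeta-a)_+$ with $a\ge0$. By (12) on $\mathcal M$ and on $\mathbb S^m$, the bracket is at most
$$(1+C\delta)\big[(a+C\delta)\mu(h)+j(a)\big].$$

Let $Q=(P_t^x+P_t^y)/2$ and
$$Z=\frac{p_t(y,\cdot)-p_t(x,\cdot)}{p_t(y,\cdot)+p_t(x,\cdot)},$$
so that $\mathbb E_QZ=0$. For large $t$ we have $\mu\le(1+C\delta)Q$. Hence, with $\eta'=(1+C\delta)\eta_t$,
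$$\mathbb E_Q[Zh]\le\eta'\big[(a+C\delta)Q(h)+j(a)\big].$$
By density this holds for all measurable $0\le h\le1$. By continuity in $x,y$ it also holds for $\Delta=\pi$. Optimizing over $h$, and exchanging $x$ and $y$, we obtain
$$\mathbb E_Q(\pm Z/\eta'-a-C\delta)_+\le j(a)\qquad(a\ge0).\tag{14}$$

Now take $\kappa=1+C'\delta$ with $C'$ large, and recall that $\mathbb E(\kappa\Theta-a)_+=\kappa j(a/\kappa)$. There are two cases.

- If $a\ge\frac12$, then (14) gives $\mathbb E_Q(\pm Z/\eta'-a)_+\le j(a-C\delta)\le\kappa j(a/\kappa)$.
- If $0\le a\le\frac12$, then it gives the bound $j(a)+C\delta\le\kappa j(a)\le\kappa j(a/\kappa)$, because $j(a)\ge j(\frac12)>0$.

For centered variables, these inequalities for both signs imply convex order. Therefore
$$Z\le_{cx}(1+C\delta)\,\eta_t\,\Theta.\tag{15}$$

**Step 3: the sphere.** Denote the corresponding objects on $\mathbb S^m$ by bars. The spherical harmonic expansion gives, uniformly in $z$ and $t\ge1$,
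$$\bar p_t(\bar y,z)-\bar p_t(\bar x,z)=(m+1)e^{-mt}\langle\bar y-\bar x,z\rangle+O(\Delta e^{-2(m+1)t}).$$
Since $|\bar y-\bar x|=2\sin(\Delta/2)$, we have $\bar Z/\eta_t=\langle e,z\rangle+O(\delta)$ for a unit vector $e$. The measure $\bar Q$ has density $1+O(\delta)$. Thus, for $a\ge0$,
$$\mathbb E_{\bar Q}(\pm\bar Z/\eta_t-a)_+\ge(1-C\delta)\,j(a+C\delta).$$
With $\kappa=1-C'\delta$ and $C'$ large, the right side is at least $\kappa j(a/\kappa)$. For $a\ge\frac12$, use $a/\kappa\ge a+C\delta$. For $a\le\frac12$, use $j(a+C\delta)\ge j(a)-C\delta$ and $j(a)\ge j(\frac12)$. Hence
$$(1-C\delta)\,\eta_t\,\Theta\le_{cx}\bar Z.\tag{16}$$

**Step 4: conclusion.** Let $t'=t-C''\delta$, so that $\eta_{t'}=e^{mC''\delta}\eta_t$. Choose $C''$ large and then $t_0$ large. Then (15) at time $t$ and (16) at time $t'$ show that $Z$ at time $t$ is dominated in convex order by $\bar Z$ at time $t'$. Now
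$$H_\lambda=\mathbb E_Q\big(1+Z-\lambda(1-Z)\big)_+,\qquad e^{(\alpha-1)D_\alpha}=\mathbb E_Q\big[(1+Z)^\alpha(1-Z)^{1-\alpha}\big],$$
and both integrands are convex in $Z$. This proves the upper bounds in (i), the case $\alpha=\infty$ following by a limit. The lower bound holds because the sphere is admissible.

For (ii), (15) and (16) place $\varepsilon_K^*$ between the values obtained by replacing $Z$ with $(1\pm C\delta)\eta_t\Theta$. We have
$$(1+z)^\alpha(1-z)^{1-\alpha}=1+(2\alpha-1)z+2\alpha(\alpha-1)z^2+O(z^3).$$
Since $\mathbb E\Theta=0$ and $\mathbb E\Theta^2=1/(m+1)$, both values equal $\frac{2\alpha\eta_t^2}{m+1}(1+O(\delta))$. For $\alpha=\infty$, use $D_\infty=\operatorname{ess\,sup}\log\frac{1+Z}{1-Z}$ and $\operatorname{ess\,sup}\Theta=1$. Both values then equal $2\eta_t(1+O(\delta))$. Substituting $\eta_t$ completes the proof. ∎
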